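\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\eps}{\varepsilon}

\title{How Many Collective Decisions Can Uncertainty Reduction Secure?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A community decides on $m$ binary proposals by majority, and some of its members are unsure of their own interests. An external party may educate agents, remove agents, or arrange delegations, so as to guarantee the correct outcome on as many proposals as possible. Alouf-Heffetz, Bulteau, Elkind, Talmon and Teh proved that all three problems are NP-complete, even when the proposal space is one-dimensional. We strengthen each of these results to a bound on approximability. Assuming $\mathrm{P}\ne\mathrm{NP}$, the following holds in one dimension:
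(1) for removal, the approximation threshold is exactly $2$;
(2) for education, it lies between $2$ and $6$, and it is exactly $2$ if each agent is certain about all proposals or about none;
(3) for delegation, there is no $m^{1-\eps}$-approximation for any $\eps>0$, whereas ratio $m$ is easy to achieve.
Our constant-factor algorithms use a recent approximation scheme for interval multicover as a subroutine. In general proposal spaces, all three problems are NP-hard to approximate within $m^{1-\eps}$.
\end{abstract}

\section{Introduction}
A town is deciding when its main street should be closed to cars, and holds a separate yes/no vote on each hour of the day. A typical resident would gain from a closure during some stretch of the day. She is sure about the middle of this stretch, but less sure about its ends, where the effect on deliveries and school runs is hard to predict. A neutral civic association would like each vote to reflect what is really best for the majority. However, it can only afford to brief a small number of residents, and choosing them optimally is computationally hard. The association would gladly settle for a plan that gets 90\% as many decisions right as the best plan does. Can it find one?

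This question belongs to the model of Alouf-Heffetz et al.~\cite{ABETT}, in which a benevolent party has one of three tools: it can educate a bounded number of agents (EAP), deny access to a bounded number of agents (DAP), or arrange delegations that the agents find acceptable (CLD). Their main result is that each of the three problems is NP-complete even in the \emph{one-dimensional} domain. In this domain, as in our example, every agent benefits from an interval of proposals, and her uncertainty extends from the ends of that interval.

NP-completeness does not tell the association whether its more modest goal is within reach. It also does not distinguish between the three tools, or between one-dimensional and arbitrary preferences. We show that the 90\% goal is NP-hard for every tool, and that the guarantees which remain available depend strongly on both the tool and the domain.

\subsection{Our Contribution}
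Table~\ref{tab:results} summarizes our results. The main ones concern the one-dimensional domain with $m$ proposals. For EAP and DAP, it is NP-hard to tell whether the correct outcome can be guaranteed on at least $(1-\eps)m$ proposals or on at most $(\frac12+\eps)m$ (Theorems~\ref{thm:eap} and~\ref{thm:dap}). For CLD, it is NP-hard to tell $m^{1-\eps}$ from $m^\eps$ (Theorem~\ref{thm:cld}). Each of these theorems implies the corresponding NP-hardness theorem of~\cite{ABETT}.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& \multicolumn{2}{c}{One-dimensional} & General\\
& NP-hard ratio & Achievable ratio & NP-hard ratio\\
\midrule
Education (EAP) & $2-\eps$ & $6+\eps$ & $m^{1-\eps}$\\
Removal (DAP) & $2-\eps$ & $2+\eps$ & $m^{1-\eps}$\\
Delegation (CLD) & $m^{1-\eps}$ & $m$ & $m^{1-\eps}$\\
\bottomrule
\end{tabular}
\caption{Approximation ratios, for every fixed $\eps>0$. Ratio $m$ is achievable in all proposal spaces.}
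\label{tab:results}
\end{table}

The constant for DAP and the exponent for CLD are optimal. For EAP we leave a gap between $2$ and $6$. However, in our hard instances every agent is certain about all proposals or about none, and for such one-dimensional instances we achieve ratio $2+\eps$ (Theorem~\ref{thm:alg}). Finally, the constant ratios do depend on the domain restriction: without it, EAP and DAP are as hard to approximate as CLD (Theorem~\ref{thm:general}).

Two arguments carry most of the weight. For the factor-$2$ lower bounds, we nest copies of an instance inside one another, which amplifies a small gap while keeping the instance on a line. For the EAP algorithm, we cover the proposals by three windows. We show that in one of them the problem reduces to a problem about single intervals, with no increase in the budget.

\subsection{Related Work}
The closest work is~\cite{ABETT}, which also gives fixed-parameter algorithms and a tractable subdomain. We are not aware of earlier approximation results for its three problems. We borrow three devices from its reductions: balancing agents, separator proposals, and adjacent pairs of proposals with opposite correct outcomes. Related multi-issue problems include probabilistic lobbying~\cite{lobbying} and control in conditional approval voting~\cite{MP}.

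Our algorithms rely on \textsc{Maximum Interval Multicover}. Xu, Ran and Zhang gave a $2$-approximation for this problem (see~\cite{AMPR} for its history). It was recently shown to be NP-hard~\cite{AMPR,Zhou}, and Alimi et al.~\cite{AMPR} gave a polynomial-time approximation scheme. Splitting a set into intervals is a standard step when the cost of a cover is to be minimized~\cite{HL}; in our setting the budget may not be exceeded, so a further argument is needed.

Our factor-$2$ lower bounds go through a variant of this problem in which demands must be met exactly. That variant was known to be NP-hard (see~\cite{AMPR}), but we need a gap between almost all demands and almost none. Amplification by products is familiar from maximum feasible subsystems of linear equations~\cite{AK}. Elbassioni et al.~\cite{ERRS} study the transposed interval structure, in which each constraint involves an interval of variables. In general proposal spaces, our problems resemble \textsc{Close to Most Strings}, which has no approximation scheme unless $\mathrm{ZPP}=\mathrm{NP}$~\cite{Boucher}; see~\cite{DFG} for an application of such problems to delegation.

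\section{Preliminaries}\label{sec:prelim}
We recall the model of~\cite{ABETT} in a form suited to optimization. We write $[k]=\{1,\dots,k\}$.

\paragraph{Voting instances}
An instance has a set $P$ of $m$ proposals and a set $N$ of $n$ agents. Agent $i$ \emph{benefits} from the proposals in $P^+(i)$ and is \emph{uncertain} about those in $P^?(i)$. The complements of these sets are $P^-(i)$ and $P^!(i)$. Double superscripts denote intersections, e.g., $P^{+!}(i)=P^+(i)\cap P^!(i)$. An agent follows her interest where she is certain, and may vote either way elsewhere. We call her \emph{informed} if $P^?(i)=\varnothing$ and \emph{ignorant} if $P^?(i)=P$. An instance is \emph{all-or-nothing} if each agent is informed or ignorant.

\paragraph{Secured proposals}
A proposal is \emph{good}, \emph{bad} or \emph{tied} if the number of agents who benefit from it is greater than, less than, or equal to $n/2$, respectively. These labels always refer to the original instance. Agent $i$ is \emph{reliable} on a good proposal $p$ if $p\in P^{+!}(i)$, and on a bad proposal $p$ if $p\in P^{-!}(i)$. After an intervention, a proposal is \emph{secured} if it is tied, or if more than half of the ballots are those of agents who are reliable on it. This is the condition used in~\cite{ABETT}: every possible outcome of the vote is correct.

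\paragraph{The one-dimensional domain}
Let $P$ be ordered as $p_1\prec\dots\prec p_m$. An \emph{interval} is a possibly empty set of consecutive proposals. An instance is \emph{one-dimensional} if each $P^+(i)$ is an interval $\{p_j,\dots,p_k\}$ and $P^?(i)$ is a union of two intervals, of which the first is empty or meets $\{p_{j-1},p_j\}$ and the second is empty or meets $\{p_k,p_{k+1}\}$. When $P^+(i)=\varnothing$ we read this with $j=k+1$, so that $P^?(i)$ is a single interval. In particular, an all-or-nothing instance is one-dimensional whenever each $P^+(i)$ is an interval.

\paragraph{Algorithmic challenges}
In each of the following problems, we are given a voting instance and want to maximize the number of secured proposals.

\begin{tcolorbox}
\textsc{Educating Agents Problem (EAP)}: Given a budget $\kappa$, choose at most $\kappa$ agents and make them informed.

\medskip
\textsc{Denying Access Problem (DAP)}: Given a budget $\kappa$, choose at most $\kappa$ agents and exclude them from the vote.

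\medskip
\textsc{Constrained Liquid Democracy (CLD)}: For each agent, choose at most one agent to whom she is willing to delegate. Each agent then casts the ballot of the agent at the end of her delegation path.
\end{tcolorbox}

\noindent Here, $i$ is \emph{willing to delegate} to $j$ if $|P^!(i)|<|P^!(j)|$ and the two agents agree on every proposal about which both are certain. We denote the optimum by $\opt$; the decision problems of~\cite{ABETT} ask whether $\opt\ge\lambda$. A \emph{$\rho$-approximation} is a polynomial-time algorithm that secures at least $\opt/\rho$ proposals.

\begin{example}
Let $P=\{p_1,p_2,p_3\}$. Agents $1$ and $2$ are informed, with $P^+(1)=\{p_1,p_2\}$ and $P^+(2)=\{p_2,p_3\}$. Agent $3$ is ignorant, with $P^+(3)=\{p_1\}$. Then $p_1$ and $p_2$ are good, $p_3$ is bad, and only $p_2$ is secured. We can secure everything by educating agent $3$, by removing agents $2$ and $3$, or by letting agent $3$ delegate to agent $1$.
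\end{example}

\begin{observation}\label{obs:trivial}
In every proposal space, EAP, DAP and CLD admit an $m$-approximation.
\end{observation}
\begin{proof}
It suffices to secure one given untied proposal $p$ whenever this is possible. For EAP, spend the budget on agents who thereby become reliable on $p$. For DAP, spend it on agents who are not reliable on $p$. For CLD, let every unreliable agent who can reach a reliable one delegate along a shortest path to the set of reliable agents.
\end{proof}

\section{Intractability Results}\label{sec:hard}
Throughout this section, $\eps\in(0,\frac14)$ is an arbitrary constant. We begin with education.

\begin{theorem}\label{thm:eap}
For EAP, it is NP-hard to distinguish $\opt\ge(1-\eps)m$ from $\opt\le(\frac12+\eps)m$, even on one-dimensional all-or-nothing instances.
\end{theorem}

We reduce from an auxiliary problem, which will also serve for DAP. An \emph{interval system} consists of $M\ge4$ ordered points, a list of $t\ge1$ intervals $T_1,\dots,T_t$ of points, and an integer \emph{target} $d_x$ for each point $x$. We require $0\le d_x\le t_x$, where $t_x$ is the number of listed intervals that contain $x$. For a weight vector $y\in[0,1]^t$, the \emph{error} at $x$ is
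\[
e_y(x)=\sum_{i:\,x\in T_i}y_i-d_x .
\]
Note that $|e_y(x)|\le t$. We say that the system is
\begin{itemize}
\item \emph{$c$-complete} if some $y\in\{0,1\}^t$ has error $0$ on at least $cM$ points;
\item \emph{$(s,\eta)$-sound} if, for all $y\in[0,1]^t$ and all $\theta\in\mathbb R$, at most $sM$ points satisfy $|e_y(x)-\theta|\le\eta$.
\end{itemize}

\begin{proposition}\label{prop:system}
It is NP-hard to distinguish $(1-\eps)$-complete interval systems from $(\eps,0)$-sound ones.
\end{proposition}

Our starting point is the following known form of the hardness of \textsc{Set Cover}~\cite{LY,Feige}. Since we rely on the linear lower bound on $k$, we recall its derivation in the Appendix.

\begin{lemma}\label{lem:sc}
For every $C\ge1$ there is $\gamma_0>0$ for which the following is NP-hard. Given sets $S_1,\dots,S_f$ with union $[u]$ and an integer $k\ge\gamma_0(u+f)$, distinguish the case where at most $k$ of the sets cover $[u]$ (a yes-instance) from the case where every cover has more than $Ck$ sets (a no-instance).
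\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:system}]
Apply Lemma~\ref{lem:sc} with $C=4/\eps^2$. We may assume that $Ck<u$, as otherwise the input cannot be a no-instance.

\smallskip\noindent\emph{The base system.}
The system $W$ has $M=u+1+2f$ points, ordered as
\[
0\prec1\prec\dots\prec u\prec a_1\prec b_1\prec\dots\prec a_f\prec b_f .
\]
For each $j\in[f]$ and $x\in S_j$, it has the two intervals $L_{x,j}=[x,a_j]$ and $R_{x,j}=[a_j,b_f]$. The target of $x\in\{0,\dots,u\}$ is $x$, and all other targets are $u$. Since every element belongs to some set, no target exceeds the number of intervals containing its point. Put $\gamma=k/M$ and $\eta=1/(2f+3)$. Then $\gamma_0/2\le\gamma<1/C$.

In a yes-instance, assign each element $x$ to a set $S_{j(x)}\ni x$ of the cover. Give weight $1$ to $L_{x,j(x)}$ and $R_{x,j(x)}$ for every $x$, and weight $0$ to all other intervals. The two intervals chosen for $x$ cover each point from $x$ onwards once, except that they cover $a_{j(x)}$ twice. Hence at most $k$ points have nonzero error, and $W$ is $(1-\gamma)$-complete.

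In a no-instance, fix $y$ and $\theta$, and call a point \emph{faulty} if its error differs from $\theta$ by more than $\eta$. Let $x\in[u]$ be such that neither $x-1$ nor $x$ is faulty. Then
\[
\sum_{j:\,x\in S_j}y(L_{x,j})=1+e_y(x)-e_y(x-1)\ge1-2\eta ,
\]
so some $j$ with $x\in S_j$ has $y(L_{x,j})\ge(1-2\eta)/f>2\eta$. For this $j$,
\[
e_y(a_j)-e_y(b_j)=\sum_{x'\in S_j}y(L_{x',j})>2\eta ,
\]
so $a_j$ or $b_j$ is faulty. We therefore obtain a cover by taking every $S_j$ for which $a_j$ or $b_j$ is faulty, together with one set for each element $x$ such that $x-1$ or $x$ is faulty. This cover has at most two sets per faulty point. Thus more than $Ck/2$ points are faulty, and $W$ is $(1-C\gamma/2,\eta)$-sound.

\smallskip\noindent\emph{Nesting.}
Denote the intervals of $W$ by $T_1,\dots,T_t$. Let $W'$ be any interval system, with point set $[M']$, intervals $T'_1,\dots,T'_{t'}$, targets $d'$ and errors $e'$. Set $K=t'/\eta$, which is an integer. The system $W\otimes W'$ has the points $(x,x')$, where $x$ is a point of $W$ and $x'\in[M']$, in lexicographic order. Its intervals are $K$ copies of each $T_i\times[M']$, and one copy of $\{x\}\times T'_{i'}$ for each $x$ and $i'$. The target of $(x,x')$ is $Kd_x+d'_{x'}$. This is again an interval system.

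Given weights for $W\otimes W'$, let $y_i$ be the average weight of the copies of $T_i\times[M']$, and let $y^x$ be the vector of weights of the intervals $\{x\}\times T'_{i'}$. The error at $(x,x')$ equals
\[
K\,e_y(x)+e'_{y^x}(x').
\]
Hence, if $W$ is $c$-complete and $W'$ is $c'$-complete, then $W\otimes W'$ is $cc'$-complete.

Suppose instead that $W$ is $(s,\eta)$-sound and $W'$ is $(s',0)$-sound. If the error at $(x,x')$ is $\theta$, then $|e_y(x)-\theta/K|\le t'/K=\eta$, which leaves at most $sM$ choices for $x$. For each of them, $e'_{y^x}(x')$ must equal $\theta-Ke_y(x)$, which leaves at most $s'M'$ choices for $x'$. So $W\otimes W'$ is $(ss',0)$-sound.

\smallskip\noindent\emph{Amplification.}
Let $W_1=W$ and $W_{j+1}=W\otimes W_j$. We output $W_h$ for $h=\lceil\eps/(2\gamma)\rceil$. As $\gamma\ge\gamma_0/2$, the number $h$ is bounded by a constant. Each step multiplies the number of points by $M$ and the number of intervals by $t/\eta+M$, so $W_h$ has polynomial size. As $\gamma<1/C\le\eps/2$, we have $\eps/2\le h\gamma\le\eps$. It remains to observe that
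\[
(1-\gamma)^h\ge1-\eps\qquad\text{and}\qquad(1-C\gamma/2)^h\le\exp(-C\eps/4)=\exp(-1/\eps)\le\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eap}]
Take an interval system on the point set $[M]$. We create $m=2M$ proposals $p_1\prec q_1\prec\dots\prec p_M\prec q_M$ and the following agents:
\begin{itemize}
\item for each $i\in[t]$, an ignorant \emph{coding} agent who benefits from $\{p_x,q_x:x\in T_i\}$;
\item $t$ ignorant \emph{blank} agents who benefit from nothing;
\item for each $x$, $2t+1-d_x$ informed agents who benefit from $p_x$ only, and $t-d_x$ informed agents who benefit from $q_x$ only;
\item $F-2t-1$ informed agents who benefit from everything, where $F\ge M(t+1)$ is the total number of agents in the previous item.
\end{itemize}
The instance is one-dimensional and all-or-nothing. The budget is $\kappa=t$.

There are $2F-1$ agents, so $F$ agents form a majority. Exactly $F-d_x$ informed agents benefit from $p_x$, and so do $t_x\ge d_x$ coding agents; hence $p_x$ is good. Exactly $F-t+d_x$ informed agents do not benefit from $q_x$, and neither do the $t$ blank agents; hence $q_x$ is bad.

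Suppose we educate a set $X$ of at most $t$ ignorant agents. Let $y\in\{0,1\}^t$ indicate the coding agents in $X$. Then $d_x+e_y(x)$ agents in $X$ benefit from both $p_x$ and $q_x$, and the others benefit from neither. So $p_x$ is secured if and only if $e_y(x)\ge0$, and $q_x$ is secured if and only if $e_y(x)\le|X|-t$. Both are secured if and only if $|X|=t$ and $e_y(x)=0$.

Using blank agents, we can realize any $y\in\{0,1\}^t$ with $|X|=t$. Thus a $(1-\eps)$-complete system gives $\opt\ge(1-\eps)m$, whereas an $(\eps,0)$-sound system gives $\opt\le M+\eps M\le(\frac12+\eps)m$. The theorem follows from Proposition~\ref{prop:system}.
\end{proof}

For DAP there is a new difficulty: the agents who set the margins can themselves be removed. We handle it by replicating each point so many times that the budget can affect only a small fraction of the copies.

\begin{theorem}\label{thm:dap}
For DAP, it is NP-hard to distinguish $\opt\ge(1-\eps)m$ from $\opt\le(\frac12+\eps)m$, even on one-dimensional all-or-nothing instances.
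\end{theorem}
\begin{proof}
Take an interval system on $[M]$, and let $\Lambda=\lceil4t/\eps\rceil$. For each point $x$ we create a \emph{block} of $\Lambda$ \emph{pairs} of proposals,
\[
p_{x,1}\prec q_{x,1}\prec\dots\prec p_{x,\Lambda}\prec q_{x,\Lambda}.
\]
The blocks follow the order of the points, and $m=2M\Lambda$. We first create the following agents:
\begin{itemize}
\item for each $i\in[t]$, an informed \emph{coding} agent who benefits from the blocks of the points in $T_i$;
\item for each $x$, $2t-d_x$ ignorant agents who benefit from the block of $x$;
\item for each pair $(p_{x,j},q_{x,j})$, $t-t_x+d_x$ informed \emph{local} agents who benefit from this pair only, and one informed \emph{pivot} who benefits from $p_{x,j}$ only.
\end{itemize}
Let $Y$ be the number of ignorant agents, so that $4t\le tM\le Y\le2tM$. Let $R\ge Y+M\Lambda$ be the number of agents created so far. We add $R-6t-1\ge Y$ informed \emph{universal} agents, who benefit from everything. The instance is one-dimensional and all-or-nothing. The budget is $\kappa=2Y$.

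Fix a pair in the block of $x$. Every agent other than its pivot benefits from both of its proposals or from neither; we call such an agent a \emph{supporter} or an \emph{opponent}, respectively. Among the first $R$ agents there are $t_x+(2t-d_x)+(t-t_x+d_x)=3t$ supporters. In the whole instance there are therefore $R-3t-1$ supporters and equally many opponents. The pivot breaks the tie, so $p_{x,j}$ is good and $q_{x,j}$ is bad.

Now remove a set $X$ of agents. Let $y\in\{0,1\}^t$ indicate the coding agents in $X$, and let $\beta$ be the number of universal agents in $X$. Call a pair \emph{intact} if $X$ contains neither its pivot nor any of its local agents. Consider an intact pair in the block of $x$, for which $a$ informed supporters, $b$ informed opponents and $c$ ignorant agents remain. Both of its proposals are secured if and only if
\[
a+1>b+c\qquad\text{and}\qquad b+1>a+c,
\]
that is, if and only if $c=0$ and $a=b$. When $c=0$, the set $X$ contains $2t+e_y(x)+\beta$ supporters, and $a=b$ says that they make up half of $X$. Hence both proposals of an intact pair are secured if and only if
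\begin{equation}\label{eq:dap}
X\text{ contains all ignorant agents}\qquad\text{and}\qquad e_y(x)=|X|/2-2t-\beta .
\end{equation}

Suppose the system is $(1-\eps)$-complete, as witnessed by a vector $y$ with $|y|$ ones. Remove all ignorant agents, the coding agents indicated by $y$, and $\beta=Y+|y|-4t$ universal agents; this is possible because $0\le\beta\le Y$. Then $|X|=4t+2\beta=2Y+2|y|-4t\le\kappa$. All pairs are intact, and~\eqref{eq:dap} reduces to $e_y(x)=0$. Thus $\opt\ge(1-\eps)m$.

Suppose the system is $(\eps,0)$-sound, and let $|X|\le\kappa$. The value prescribed for $e_y(x)$ in~\eqref{eq:dap} does not depend on $x$, so at most $\eps M\Lambda$ intact pairs have both proposals secured. At most $\kappa\le4tM\le\eps M\Lambda$ pairs are not intact. Thus $\opt\le M\Lambda+2\eps M\Lambda=(\frac12+\eps)m$.
\end{proof}

Delegation is much harder to approximate, since an agent who helps on one proposal may thereby give up her chance to help on another. Let $\alpha(G)$ denote the independence number of a graph $G$. We use Zuckerman's theorem~\cite{Zuckerman}: for every $\delta\in(0,\frac12)$, it is NP-hard to distinguish $\nu$-vertex graphs with $\alpha(G)\ge\nu^{1-\delta}$ from those with $\alpha(G)\le\nu^\delta$.

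\begin{theorem}\label{thm:cld}
For CLD, it is NP-hard to distinguish $\opt\ge m^{1-\eps}$ from $\opt\le m^\eps$. This holds even on one-dimensional instances in which each agent is willing to delegate to at most two others and no delegation path can have more than one arc.
\end{theorem}
\begin{proof}
Given a graph $G$ with vertex set $[\nu]$, we build an instance with $m=4\nu+1$ and $\opt=\alpha(G)$. The claim then follows from Zuckerman's theorem with $\delta=\eps/2$.

Let $P=[m]$, in the natural order. Proposal $4v$ represents vertex $v$, and all other proposals are \emph{separators}. For each edge $e=\{u,v\}$ with $u<v$, we create three agents who benefit from the interval $[4u,4v]$: a \emph{source} $s_e$ and two \emph{proxies} $g_{e,u}$ and $g_{e,v}$, with
\[
P^?(s_e)=\{4u,4v\},\qquad P^?(g_{e,u})=\{4v\},\qquad P^?(g_{e,v})=\{4u\}.
\]
Put $d_{4v}=\deg(v)$, and $d_p=1$ for each separator $p$. At each stage of the construction, let $r_p$ be the number of agents $i$ with $p\in P^{+!}(i)$. We add balancing agents in three steps.
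\begin{enumerate}
\item For each separator $p$, add one agent with $P^+=P^?=\{p\}$.
\item For each proposal $p$, add agents who benefit from $p$ only and are uncertain only about one neighbor of $p$, until $r_p+d_p$ has the same value $Z$ for all $p$. Choose $Z$ so that the resulting total number $n_0$ of agents is at least $2Z-1$. A polynomially bounded $Z$ suffices, since raising $Z$ by one adds $m\ge3$ agents.
\item Add $n_0-2Z+1$ agents with $P^+=P$ and $P^?=\{m\}$.
\end{enumerate}
The instance is one-dimensional and has $2K-1$ agents, where $K=n_0-Z+1$. After step~2, at least $r_p+d_p=Z$ agents benefit from each $p$. After step~3, at least $K$ agents do, so all proposals are good. In the final instance, $r_{4v}=K-\deg(v)$ for each vertex $v$, and $r_p<K$ for each separator $p$.

Each source is uncertain about two proposals, and every other agent about exactly one. Hence only sources can delegate, and only to agents who are not sources. Consider $s_e$ for $e=\{u,v\}$ with $u<v$. She is certain that she benefits from at least three proposals, whereas each agent from steps~1 and~2 rejects all but at most two proposals with certainty. She disagrees with the agents from step~3 on proposal $1$. She also disagrees with the proxies of any other edge $\{u',v'\}$, $u'<v'$: on proposal $4\min\{u,u'\}+1$ if $u\ne u'$, and on proposal $4\max\{v,v'\}-1$ if $v\ne v'$. In each case both agents are certain about a proposal on which they disagree. So $s_e$ is willing to delegate precisely to $g_{e,u}$ and $g_{e,v}$.

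For $w\in e$, a delegation from $s_e$ to $g_{e,w}$ adds one reliable ballot on proposal $4w$ and changes no other count of reliable ballots. Hence no separator is ever secured, and $4v$ is secured if and only if $s_e$ delegates to $g_{e,v}$ for every edge $e$ incident to $v$. This can be arranged for all vertices of a set exactly when the set is independent. Therefore $\opt=\alpha(G)$.
\end{proof}

Outside the one-dimensional domain, the other two tools are equally hard. The proof is given in the Appendix.

\begin{theorem}\label{thm:general}
In general proposal spaces, EAP and DAP are NP-hard to approximate within $m^{1-\eps}$. For DAP this holds even if every agent benefits from every proposal.
\end{theorem}

\section{Approximation in the One-Dimensional Domain}\label{sec:alg}
We now show that the factor $2$ given by Theorem~\ref{thm:dap} is optimal, and that the one given by Theorem~\ref{thm:eap} is optimal up to a factor of $3$.

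\begin{theorem}\label{thm:alg}
Fix $\eps>0$. On one-dimensional instances, DAP admits a $(2+\eps)$-approximation and EAP admits a $(6+\eps)$-approximation. On one-dimensional all-or-nothing instances, EAP admits a $(2+\eps)$-approximation.
\end{theorem}

We work with the following problem, which we call \textsc{Multicover}. The input is an ordered set $P$ of points with integer demands $d_p$, a list of sets $S_1,\dots,S_n\subseteq P$, and an integer $0\le k\le n$. For $X\subseteq[n]$, let $\cov_X(p)=|\{i\in X:p\in S_i\}|$; we say that $X$ \emph{satisfies} $p$ if $\cov_X(p)\ge d_p$. The goal is to find a set $X$ of size $k$ that satisfies as many points as possible. Enlarging $X$ never hurts, so it is equivalent to ask for size at most $k$. Negative demands may be replaced by $0$.

\begin{proposition}[{Alimi et al.~\cite[Theorem~1]{AMPR}}]\label{prop:ptas}
For every fixed $\rho>1$, \textsc{Multicover} admits a $\rho$-approximation on instances in which every $S_i$ is an interval (repetitions are allowed).
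\end{proposition}

We use this result only as a black box. With the earlier $2$-approximation of Xu, Ran and Zhang in its place, the three ratios in Theorem~\ref{thm:alg} would be $4$, $12$ and $4$. From now on, fix $\rho>1$.

Given an instance of \textsc{Multicover}, its \emph{complement} has sets $P\setminus S_i$, solution size $n-k$, and demands $d_p-k+|\{i:p\notin S_i\}|$.

\begin{observation}\label{obs:comp}
A set $X$ of size $k$ satisfies $p$ if and only if $[n]\setminus X$ satisfies $p$ in the complement. Hence there is also a $\rho$-approximation when every $S_i$ is the complement of an interval.
\end{observation}
\begin{proof}
The number of indices $i\notin X$ with $p\notin S_i$ is $|\{i:p\notin S_i\}|-(k-\cov_X(p))$.
\end{proof}

For EAP we have to deal with unions of two intervals. Paying for the two intervals separately could double the budget. The next proof finds a window in which the extra cost is offset by savings on other sets, either in the instance itself or in its complement.

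\begin{proposition}\label{prop:two}
\textsc{Multicover} admits a $3\rho$-approximation on instances in which every $S_i$ is a union of at most two intervals.
\end{proposition}
\begin{proof}
Let $X^*$ be an optimal solution and let $Q$ be the set of points it satisfies; we may assume $Q\ne\varnothing$. Choose $z_0\preceq z_1\preceq z_2\preceq z_3$ so that each \emph{window} $J_j=[z_{j-1},z_j]$, $j\in[3]$, contains at least $|Q|/3$ points of $Q$. For instance, let $z_j$ be the point of rank $1+j\lfloor(|Q|-1)/3\rfloor$ in $Q$. Note that consecutive windows share an endpoint.

\smallskip\noindent\emph{Choosing a window.}
The \emph{pieces} of a set are its maximal nonempty intervals. Let $r_1(i)$, $r_2(i)$ and $r_3(i)$ be the numbers of pieces of $J_1\cap S_i$, $J_2\setminus S_i$ and $J_3\cap S_i$, respectively. We claim that
\begin{equation}\label{eq:three}
r_1(i)+r_2(i)+r_3(i)\le3 .
\end{equation}
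Let $\chi_j\in\{0,1\}$ indicate whether $z_j\in S_i$. Let $c_j$ count the pairs of consecutive points of $J_j$ of which exactly one lies in $S_i$. Counting the ends of the pieces gives
\[
2r_1(i)=\chi_0+c_1+\chi_1,\qquad 2r_2(i)=(1-\chi_1)+c_2+(1-\chi_2),\qquad 2r_3(i)=\chi_2+c_3+\chi_3 .
\]
These add up to $2+(\chi_0+c_1+c_2+c_3+\chi_3)$. The expression in parentheses is twice the number of pieces of $S_i\cap[z_0,z_3]$, so it is at most $4$. This proves~\eqref{eq:three}.

Call $(r_1(i),r_2(i),r_3(i))$ the \emph{type} of $i$. For a type $\tau=(\tau_1,\tau_2,\tau_3)$, let $N_\tau$ be the set of indices of that type, and put
\[
\mu_\tau=\min\{|N_\tau\cap X^*|,\ |N_\tau\setminus X^*|\}.
\]
By~\eqref{eq:three}, $\sum_{j}\sum_\tau\mu_\tau(\tau_j-1)\le0$. So there is a $j\in[3]$ with
\begin{equation}\label{eq:window}
\sum_\tau\mu_\tau(\tau_j-1)\le0 .
\end{equation}
If $j=2$, we pass to the complement instance and replace $X^*$ by $[n]\setminus X^*$, keeping the types as they are. This changes neither $Q$ nor the numbers $\mu_\tau$, and solutions can be translated back by Observation~\ref{obs:comp}. In all cases we may therefore assume that $r_j(i)$ is the number of pieces of $J_j\cap S_i$.

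\smallskip\noindent\emph{Reducing to intervals.}
Let $F$ be the union of those classes $N_\tau$ for which $\tau_j\ge2$ and $|N_\tau\setminus X^*|=\mu_\tau$. We will select all of $F$, and pay for the other sets piece by piece. We have
\begin{equation}\label{eq:budget}
|F|+\sum_{i\in X^*\setminus F}r_j(i)-k
=|F\setminus X^*|+\sum_{i\in X^*\setminus F}(r_j(i)-1)
\le\sum_\tau\mu_\tau(\tau_j-1)\le0 .
\end{equation}
To check the first inequality, consider the contribution of each class to the second expression. A class included in $F$ contributes $\mu_\tau\le\mu_\tau(\tau_j-1)$. Any other class with $\tau_j\ge2$ has $|N_\tau\cap X^*|=\mu_\tau$ and contributes $\mu_\tau(\tau_j-1)$. A class with $\tau_j=1$ contributes $0$, and a class with $\tau_j=0$ contributes $-|N_\tau\cap X^*|\le-\mu_\tau$. The last inequality is~\eqref{eq:window}.

Form an instance on the points of $J_j$ with demands $d_p-\cov_F(p)$. Its sets are the pieces of $J_j\cap S_i$ for all $i\notin F$, of which at most $k-|F|$ may be chosen. By~\eqref{eq:budget}, the pieces that belong to $X^*\setminus F$ form a feasible solution, and this solution satisfies $Q\cap J_j$. So Proposition~\ref{prop:ptas} finds at most $k-|F|$ pieces that satisfy at least $|Q|/(3\rho)$ points.

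Let $X$ consist of $F$ and all indices to which these pieces belong. Then $|X|\le k$. Since the pieces of one set are disjoint, $X$ satisfies all of these points with respect to the demands $d_p$. We pad $X$ to size $k$.

The algorithm does not know $X^*$. It tries all $O(|P|^4)$ choices of windows, all three values of $j$, and all unions $F$ of type classes that fit in the budget, and returns the best solution found. By~\eqref{eq:three} the number of types is constant, so this takes polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
In a one-dimensional instance, the nested sets
\[
P^{+!}(i)\ \subseteq\ P^+(i)\ \subseteq\ P^+(i)\cup P^?(i)
\]
are all intervals. Indeed, the first is obtained from $P^+(i)$ by deleting a prefix and a suffix, and the last by adding intervals that meet or adjoin $P^+(i)$. Consequently, $P^{-!}(i)$ is the complement of an interval, and each of $P^{+?}(i)$ and $P^{-?}(i)$ is a union of at most two intervals. These properties persist when we restrict the order to the good proposals or to the bad ones.

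We treat good and bad proposals separately and return the better solution. Tied proposals are always secured, so this loses a factor of at most $2$.

For DAP, we try every number $k$ of remaining agents with $\max\{0,n-\kappa\}\le k\le n$. Choosing the agents who remain is an instance of \textsc{Multicover} with all demands equal to $\lfloor k/2\rfloor+1$. Its sets are the $P^{+!}(i)$ on the good proposals, and the $P^{-!}(i)$ on the bad ones. Proposition~\ref{prop:ptas} and Observation~\ref{obs:comp} give overall ratio $2\rho$.

For EAP, let $k=\min\{\kappa,n\}$, and let $d_p$ be $\lfloor n/2\rfloor+1$ minus the number of agents who are already reliable on $p$. The sets are the $P^{+?}(i)$ on the good proposals, and the $P^{-?}(i)$ on the bad ones. Proposition~\ref{prop:two} gives overall ratio $6\rho$.

In an all-or-nothing instance of EAP, we list only the ignorant agents and cap $k$ at their number. For these agents, $P^{+?}(i)=P^+(i)$ is an interval and $P^{-?}(i)$ is its complement, so we get ratio $2\rho$ as for DAP. Taking $\rho=1+\eps/6$ completes the proof.
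\end{proof}

\section{Outlook}
Ordering the proposals on a line does not make uncertainty reduction easy to optimize exactly. It does, however, bring the approximation ratio for education and removal down from almost $m$ to a constant, while it gives essentially no such help for delegation.

We leave three questions open:
(1) Where in $[2,6]$ is the approximation threshold of one-dimensional EAP?
(2) Which ratios are achievable if \emph{all} proposals can be secured? The reductions of~\cite{ABETT} give NP-hardness in this case, whereas our gap theorems do not cover it.
(3) Can the ratios for EAP and DAP be improved if the budget may be exceeded slightly?

\appendix
\section{Proofs Missing from Section~\ref{sec:hard}}

\subsection{Proof of Lemma~\ref{lem:sc}}
This is the standard reduction from \textsc{Label Cover}, following Lund and Yannakakis~\cite{LY}. An instance of \textsc{Label Cover} is a bipartite graph $(A,B,E)$ with a map $\pi_e:[\sigma]\to[\sigma]$ for each edge. A labeling $\ell:A\cup B\to[\sigma]$ satisfies the edge $e=(a,b)$ if $\pi_e(\ell(a))=\ell(b)$. Parallel repetition~\cite{Raz}, applied to the clause--variable game of \textsc{Max 3Sat-5}~\cite{Feige}, gives the following result. For every $\delta\in(0,1)$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a $\delta$ fraction can. This holds even if all vertices on each side have the same degree, and both degrees and $\sigma$ are constants depending only on $\delta$.

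\begin{proof}
Take $\delta<1/(8C^2)$. Replace each vertex $v$ by $\deg(v)$ copies, and each edge by all edges between the copies of its endpoints, with the same map. This does not change the largest satisfiable fraction, as one sees by picking a random copy of each vertex. We may thus assume that the graph is $\Delta$-regular for a constant $\Delta$.

Let $k=|A|+|B|$, so that $|E|=k\Delta/2$. The ground set is $E\times\{0,1\}^\sigma$. For $a\in A$, $b\in B$ and $l\in[\sigma]$, we create the sets
\[
S_{a,l}=\{(e,z):a\in e,\ z_{\pi_e(l)}=1\},\qquad S_{b,l}=\{(e,z):b\in e,\ z_l=0\}.
\]
Together they cover the ground set. The numbers of elements and of sets are both $O(k)$, with constants depending only on $C$. A labeling that satisfies all edges gives a cover with $k$ sets.

Conversely, take a cover with at most $Ck$ sets, and let $L(v)$ be the set of labels it uses at $v$. For each edge $e=(a,b)$ we have $\pi_e(L(a))\cap L(b)\ne\varnothing$, since otherwise $(e,z)$ is uncovered when $z$ is the indicator vector of $L(b)$. The average of $|L(a)|+|L(b)|$ over the edges is at most $2C$. Hence at least half of the edges have $|L(a)|+|L(b)|\le4C$, and so $|L(a)|\,|L(b)|\le4C^2$. Choosing each $\ell(v)$ uniformly from $L(v)$ satisfies an expected fraction of at least $1/(8C^2)>\delta$ of the edges.
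\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
Let $\delta=\eps/3$ and $c=\lceil4/\delta\rceil$. Let $G$ be a graph with $\nu$ vertices, and write $\alpha=\alpha(G)$. We construct instances of EAP and DAP with $m\le\nu^c$ and
\begin{equation}\label{eq:general}
\alpha^c\le\opt\le\alpha^c+O(\nu^3).
\end{equation}
For large $\nu$, the two cases of Zuckerman's theorem then give $\opt\ge\nu^{c(1-\delta)}$ and $\opt\le2\nu^{c\delta}$. The ratio of these bounds exceeds $\nu^{c(1-3\delta)}\ge m^{1-\eps}$, as required.

\smallskip\noindent\emph{Proposals.}
We use $3\nu$ Boolean variables: a variable $\xi_v$ for each vertex $v$, and $2\nu$ dummies. There is one proposal for each tuple $(v_1,\dots,v_c)$ of pairwise nonadjacent vertices, with repetitions allowed. Its \emph{term} is the conjunction of $\xi_{v_1},\dots,\xi_{v_c}$ and of $\neg\xi_u$ for all neighbors $u$ of these vertices, padded with unnegated dummies to exactly $\nu$ distinct literals. We write $\ell\in p$ if the literal $\ell$ occurs in the term of $p$. A literal is \emph{neutral} for $p$ if its variable does not occur there; each proposal has $4\nu$ neutral literals.

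The largest number of proposals whose terms can be true simultaneously is $\alpha^c$. Indeed, under any assignment, the vertices that are true and have only false neighbors form an independent set, and a true term has its entire tuple in this set. Conversely, we can make true exactly the dummies and the vertices of a maximum independent set.

\smallskip\noindent\emph{A set system.}
Let $s\ge1$ be minimal with $4^s\ge m$, and give the proposals distinct labels $z_p\in\mathbb F_4^s$. There are $H=4^{s+1}$ affine functions $h:\mathbb F_4^s\to\mathbb F_4$, and $16\le H\le16m$. For a uniformly random $h$, the values $h(z_p)$ are uniform and pairwise independent. For each of the $6\nu$ literals $\ell$ and each $h$, put
\[
S_{\ell,h}=\{p:\ell\in p\}\cup\{p:\ell\text{ is neutral for }p\text{ and }h(z_p)=0\}.
\]
We add one more set, $S_0=P$. Let $N_0$ be the index set of these $6\nu H+1$ sets. For $X\subseteq N_0$, write $\cov_X(p)=|\{i\in X:p\in S_i\}|$. Let $k=3\nu H+1$, which is odd. We say that $X$ \emph{wins} $p$ if $\cov_X(p)>\max\{|X|,k\}/2$.

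Given an assignment, let $X$ consist of $0$ and all pairs $(\ell,h)$ with $\ell$ true. Then $|X|=k$. If the term of $p$ is true, then $\cov_X(p)=1+\nu H+2\nu H/4>k/2$. So some set of size $k$ wins at least $\alpha^c$ proposals.

We next show that no $X\subseteq N_0$ wins more than $\alpha^c+O(\nu^3)$ proposals. Define
\[
x_\ell=|\{h:(\ell,h)\in X\}|,\qquad
\phi_\ell(p)=\sum_{h:\,(\ell,h)\in X}\Bigl(\mathbf 1[h(z_p)=0]-\tfrac14\Bigr).
\]
The sum of $x_\ell$ over the literals neutral for $p$ is at most $|X|-\sum_{\ell\in p}(x_\ell+x_{\neg\ell})$. Therefore
\begin{equation}\label{eq:cov}
\cov_X(p)\le1+\frac{|X|}4+\sum_{\ell\in p}\frac{3x_\ell-x_{\neg\ell}}4+\sum_{\ell\text{ neutral for }p}\phi_\ell(p).
\end{equation}
Make a variable $\xi$ true if and only if $x_\xi>x_{\neg\xi}$. At most $\alpha^c$ proposals have a true term under this assignment.

Suppose that $X$ wins a proposal $p$ whose term is false. Each summand of the first sum in~\eqref{eq:cov} is at most $3H/4$. A false literal has $x_\ell\le x_{\neg\ell}$, so its summand is at most $H/2$. The first sum is thus at most $3\nu H/4-H/4$. On the other hand, winning implies $\cov_X(p)-|X|/4>k/4>3\nu H/4$. Hence the last sum in~\eqref{eq:cov} exceeds $H/4-1\ge H/8$, and so $\phi_\ell(p)>H/(32\nu)$ for some literal $\ell$.

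By pairwise independence, the vectors $(\mathbf 1[h(z_p)=0]-\frac14)_h\in\mathbb R^H$, $p\in P$, are orthogonal. Each has squared norm at most $H$. Bessel's inequality gives $\sum_p\phi_\ell(p)^2\le Hx_\ell\le H^2$. For each $\ell$, therefore, at most $(32\nu)^2$ proposals have $\phi_\ell(p)>H/(32\nu)$. So $X$ wins at most $6\nu(32\nu)^2=O(\nu^3)$ proposals whose terms are false.

\smallskip\noindent\emph{The voting instances.}
For DAP, create an agent for each $i\in N_0$, with $P^+(i)=P$ and $P^!(i)=S_i$, and set $\kappa=|N_0|-k$. All proposals are good. The remaining agents can form any set $X$ with $|X|\ge k$, and a proposal is secured exactly when $X$ wins it.

For EAP, create an agent for each $i\in N_0$, with $P^+(i)=P^?(i)=S_i$. Add $|N_0|-k$ informed agents who benefit from everything, and set $\kappa=k$. A majority then consists of $|N_0|-k+(k+1)/2$ agents. Each proposal lies in $2\nu H+1\ge(k+1)/2$ of the sets $S_i$, so all proposals are good. Educating $X\subseteq N_0$ with $|X|\le k$ secures $p$ exactly when $\cov_X(p)\ge(k+1)/2$, that is, when $X$ wins $p$.

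Both instances have polynomial size and satisfy~\eqref{eq:general}.
\end{proof}

\end{document}
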